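# Proximal Point Type Algorithms with Optimal Acceleration for Sectorial Monotone Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the proximal point algorithm can be accelerated on monotone inclusions that need not come from a minimization problem. Suppose that the Jacobians of the Yosida approximation have their numerical ranges in a sector of known half-angle $\omega\in\,]0,\pi/2[$, and let $\alpha=2-2\omega/\pi$. A restarted proximal point algorithm with a fractional inertial term then reaches a residual $O(N^{-\alpha})$ after $N$ resolvent evaluations, provided a solution exists. It solves $\mu$-strongly monotone problems, $\mu\le 1/2$, with $O(\mu^{-1/\alpha}\log(1/\varepsilon))$ evaluations. Both bounds are global and dimension-free, cover nonlinear and set-valued operators, and have optimal order among deterministic methods in high dimension. We also compare with the standard algorithm started from the same point. If its residuals are at most $(k+1)^{-q}$, the best residual that a deterministic method can guarantee has order $N^{-\alpha q}$ for $0<q<1+1/(2\alpha-2)$. Without a restriction on the angle it is $(1+o(1))(2N)^{-q}$ for every $q>0$, so that only a factor two can be saved.

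**Keywords:** Proximal point algorithms, Inertial iterative methods, Monotone inclusions, Cyclic monotonicity, Oracle complexity.

## 1 Introduction

This paper shows that inertia can accelerate the proximal point algorithm polynomially on problems that have no objective function, and it determines the optimal exponent. The question comes from the work of Grad, Lara and Marcavillaca [15]. They proved that the relaxed-inertial method of [2, 4] converges for the prox-convex functions of [14], whose proximity operators are firmly nonexpansive. They observed numerically that it beats the standard method, and asked for theory saying when this is guaranteed. We study this question for firmly nonexpansive mappings, that is, for resolvents of maximally monotone operators.

Two worst-case answers are known.

- For subdifferentials of convex functions, the optimal residual after $N$ evaluations has order $N^{-2}$, and $\mu$-strongly monotone problems cost $\mu^{-1/2}\log(1/\varepsilon)$ evaluations [16, 19, 26, 27].
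- For general monotone operators, the corresponding orders are $N^{-1}$ and $\mu^{-1}\log(1/\varepsilon)$ [18, 23, 29], see also [17].

Between these cases lie the classical $m$-cyclically monotone and angle-bounded operators [3, 6]. For linear operators, intermediate rates follow from polynomial approximation on the numerical range [12, 28], and spectral arguments give local results for smooth nonlinear ones [5]. Such arguments do not give global rates, even for gradients [13]. Splitting methods [9] accelerate a gradient part of the operator, but keep the unaccelerated dependence on the rest. We are not aware of an earlier global improvement of the monotone exponents for nonlinear operators of a fixed positive angle.

For operators of angle $\omega\in\,]0,\pi/2[$ (Definition 2.1) and $\alpha=2-2\omega/\pi$, we obtain the orders
$$N^{-\alpha}\qquad\text{and}\qquad \mu^{-1/\alpha}\log(1/\varepsilon),$$
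with constants depending only on $\omega$ (Theorem 3.2 and Corollary 3.1). In high dimension, and for $\mu\le1/2$, no deterministic method has a better order, even on affine problems (Theorem 4.1). For maximally monotone operators that are $m$-cyclically monotone this gives $\alpha=2-2/m$. Thus monotonicity along triangles already yields the orders $N^{-4/3}$ and $\mu^{-3/4}\log(1/\varepsilon)$.

We then compare with the standard algorithm on the same problem and from the same starting point, assuming that its residuals are at most $(k+1)^{-q}$ (Theorem 4.2). For $0<\omega<\pi/2$ and $0<q<1+1/(2\alpha-2)$, the best deterministic exponent is $\alpha q$. For general monotone operators and every $q>0$, the best guaranteed saving is asymptotically a factor two.

The main new tool is Proposition 3.1. Proofs of acceleration normally use the fact that a gradient has no circulation. We extend the trajectory to a half-plane by an elliptic equation and control the circulation by an energy on this surface. The resulting inequality involves only the iterates and, at low frequencies, loses nothing in the angle. Extensions of this kind are standard for fractional operators [8]. The inequality is then used as an integral quadratic constraint [22, 25], in the way that the multipliers of [11, 32] are used for gradients.

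Section 2 collects definitions and known facts. The algorithm is stated and analyzed in Section 3. Section 4 contains the lower bounds and the comparison with the standard algorithm, and Section 5 lists what remains open.

## 2 Preliminaries and Basic Definitions

We write $\langle\cdot,\cdot\rangle$ for the inner product of $\mathbb R^n$, and also for that of $\mathbb C^n$, which is linear in the first argument. A mapping $F$ is *firmly nonexpansive* if $\|F(x)-F(y)\|^2\le\langle F(x)-F(y),x-y\rangle$ for all $x,y$.

Let $A:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximally monotone. For $\lambda>0$ set
$$J_\lambda=(I+\lambda A)^{-1},\qquad A_\lambda=(I-J_\lambda)/\lambda,\qquad T=J_1,\qquad G=A_1=I-T.$$
The mappings $J_\lambda$ and $I-J_\lambda$ are firmly nonexpansive, $A_\lambda x\in A(J_\lambda x)$, and $A$ and $G$ have the same zeros. Every firmly nonexpansive $G:\mathbb R^n\to\mathbb R^n$ arises in this way (see [7]). We call $\|G(x)\|$ the *residual* at $x$. The standard proximal point algorithm and its residuals are
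$$u^0=x^0,\qquad u^{k+1}=T(u^k),\qquad r_k=\|G(u^k)\|.$$

**Definition 2.1.** Let $\omega\in[0,\pi/2]$. A monotone Lipschitz mapping $F:\mathbb R^n\to\mathbb R^n$ is *$\omega$-sectorial* if, at almost every point, its Jacobian $B$ satisfies
$$\cos\omega\,\big|\langle Bv,v'\rangle-\langle Bv',v\rangle\big|\le\sin\omega\,\big(\langle Bv,v\rangle+\langle Bv',v'\rangle\big),\quad\forall\, v,v'\in\mathbb R^n.\tag{2.1}$$
We denote by $\mathcal G_\omega$ the class of firmly nonexpansive $\omega$-sectorial mappings, and by $\mathcal G_{\omega,\mu}$, for $\mu\in\,]0,1]$, its $\mu$-strongly monotone members. The operator $A$ *has angle $\omega$* if $G\in\mathcal G_\omega$.

Condition (2.1) says that the complex numerical range of $B$ lies in the sector $|\arg z|\le\omega$. It defines a closed convex cone of matrices. Hence sectoriality is preserved by sums, by mollification and by pointwise limits of equi-Lipschitz mappings, and the classes above are convex.

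Every maximally monotone operator has angle $\pi/2$, and convex subdifferentials have angle $0$. If $A$ is $\mu$-strongly monotone, then $T$ is $1/(1+\mu)$-Lipschitz, so $G$ is $\mu/(1+\mu)$-strongly monotone.

**Example 2.1.**

(i) Let $m\ge3$ and let $A$ be *$m$-cyclically monotone*, that is, $\sum_{j=1}^m\langle a_j,x_j-x_{j+1}\rangle\ge0$ whenever $a_j\in A(x_j)$ and $x_{m+1}=x_1$. Then $A$ has angle $\pi/m$. Indeed, adding $\sum_j\langle a_j,a_j-a_{j+1}\rangle\ge0$ shows that $G$, and hence each of its Jacobians, is $m$-cyclically monotone. As in [3], testing with the points $v\cos(2\pi j/m)\pm v'\sin(2\pi j/m)$ gives (2.1).

(ii) If $h$ is proper, lower semicontinuous and convex and $F$ is $\omega$-sectorial, then $A=\partial h+F$ has angle $\omega$. This covers variational inequalities over closed convex sets. For $h=0$, the Jacobian of $G$ is almost everywhere of the form $B'=B(I+B)^{-1}$ with $B$ as in (2.1). It satisfies (2.1) because
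$$\langle B'(I+B)v,(I+B)v'\rangle=\langle Bv,v'\rangle+\langle Bv,Bv'\rangle.$$
In general, replace $\partial h$ by its Yosida approximations. The resolvents of the sums then converge pointwise [7].

(iii) If $F$ is $L$-Lipschitz and $\omega$-sectorial with $\omega<\pi/2$, then $(\cos^2\omega/L)F\in\mathcal G_\omega$. Indeed, $B=H^{1/2}(I+K)H^{1/2}$, where $H$ is the symmetric part of $B$ and $K$ is skew with $\|K\|\le\tan\omega$. Thus $\cos^2\omega\,\|Bv\|^2\le L\langle Bv,v\rangle$. Our results therefore also apply to methods that evaluate $F$ itself.

(iv) In the setting of [15], summing the prox-convexity inequality around a cycle of proximal points shows that the underlying operator is $m$-cyclically monotone for every $m$. It therefore has angle $0$.

**Lemma 2.1.** *Let $x,u\in\mathbb R^n$ and $\lambda\ge\lambda'\ge1$.*

*(a) One has $\|A_\lambda x\|\le\|A_{\lambda'}x\|\le(\lambda/\lambda')\|A_\lambda x\|$ and $\|A_\lambda x\|\le\|G(u)\|+\|x-u\|/\lambda$.*

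*(b) If $G\in\mathcal G_\omega$, then $F_{\lambda,x}:=(1-1/\lambda)G+(\,\cdot-x)/\lambda$ belongs to $\mathcal G_{\omega,1/\lambda}$. Its zero $y_\lambda(x)$ satisfies*
$$T(y_\lambda(x))=J_\lambda x,\qquad G(y_\lambda(x))=A_\lambda x,\qquad x-y_\lambda(x)=(\lambda-1)A_\lambda x.$$

*Proof.* (a): Put $a=A_\lambda x$ and $a'=A_{\lambda'}x$. Monotonicity gives $\langle a-a',\lambda a-\lambda'a'\rangle\le0$, whence $(\|a\|-\|a'\|)(\lambda\|a\|-\lambda'\|a'\|)\le0$. This proves the first claim. The second follows because $A_\lambda$ is $1/\lambda$-Lipschitz.

(b): The first claim follows from the convexity of $\mathcal G_\omega$. The point $J_\lambda x+A_\lambda x$ has all the remaining properties. □

The following is a special case of Kobayashi's inequality.

**Lemma 2.2.** ([20]) *If $a\in A(x)$ and $t,l$ are positive integers, then $\|J_{t/l}^{\,l}x-T^tx\|\le\|a\|\sqrt{t^2/l+t}$.*

A *method with $N$ calls* is a deterministic rule, defined in every dimension, which receives $x^0$, evaluates $T$ (equivalently $G$) at no more than $N$ adaptively chosen points, and returns a point. Throughout the paper
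$$\beta=1-\frac{2\omega}{\pi},\qquad\alpha=1+\beta.$$
Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $\omega$.

## 3 A Relaxed Proximal Point Algorithm with Fractional Inertia

Let $A$ have angle $\omega\in\,]0,\pi/2[$. For solving $0\in A(x)$ we propose the following scheme.

---

**Algorithm 1** Fractional-inertial proximal point algorithm

**Step 0.** (Initialization). Take $x^0\in\mathbb R^n$, $\theta\in\,]0,1[$ and $\rho>0$. Let $w_0=1$ and $w_j=w_{j-1}(j-1+\beta)/j$ for $j\ge1$. Set $k=0$.

**Step 1.** Compute
$$z^k=T(x^k)\qquad\text{[proximal step]},$$
$$v^k=\sum_{j=0}^kw_j\theta^j\,(z^{k-j}-x^{k-j})\qquad\text{[inertial step]}.$$

**Step 2.** Update
$$x^{k+1}=(1-\rho)x^k+\rho z^k+\rho v^k\qquad\text{[relaxation step]}.$$

**Step 3.** Replace $k$ by $k+1$ and return to Step 1.

---

**Remark 3.1.** The $w_j$ are the weights of a discrete fractional integral of order $\beta$ [24]. For $\beta=1$ one would have the usual momentum recursion $v^k=\theta v^{k-1}+z^k-x^k$, and for $\beta=0$ the relaxed proximal point algorithm. The iteration can be written as
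$$x^{k+1}=x^k-\rho\sum_{j=0}^ka_jG(x^{k-j}),\qquad H(\zeta):=\sum_{j\ge0}a_j\zeta^j=1+(1-\theta\zeta)^{-\beta}.\tag{3.1}$$

### 3.1 A substitute for the objective function

Fix $\gamma\in\,]0,1]$. Let $\ell^2_\gamma$ be the space of two-sided sequences with $\|x\|_\gamma^2:=\sum_{k\in\mathbb Z}e^{2\gamma k}\|x^k\|^2<\infty$. For $\xi\in[-\pi,\pi]$ we write
$$s=i\xi-\gamma,\qquad\hat x(\xi)=\sum_kx^ke^{-sk}.$$
An integral sign without limits means $\frac1{2\pi}\int_{-\pi}^\pi\cdots\,d\xi$. Parseval's identity reads $\sum_ke^{2\gamma k}\langle x^k,f^k\rangle=\int\langle\hat x,\hat f\rangle$. Define
$$\psi_0(\xi)=\sqrt{\gamma^2+\xi^2\sin^2\omega}+i\xi\cos\omega,$$
and note that $|\psi_0|=|s|$.

**Proposition 3.1.** *Let $\omega\in\,]0,\pi/2[$ and $\gamma\in\,]0,1]$. There is a measurable function $\psi$, depending only on $\omega$ and $\gamma$, with*
$$|\psi-\psi_0|\le C|s|^2\quad\text{on }[-\pi,\pi]\tag{3.2}$$
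*and with the following property. If $F$ is $\omega$-sectorial, $F(0)=0$, $x\in\ell^2_\gamma$ and $f^k=F(x^k)$, then*
$$\int\operatorname{Re}\big(\psi\,\langle\hat x,\hat f\rangle\big)\ge0.\tag{3.3}$$

*Proof.* *Step 1: definition of $\psi$.* Let $\Omega=\{(t,\tau)\in\mathbb R^2:\tau>0\}$ and $D=\partial_t-\gamma$. For real-valued $X,Y\in H^1(\Omega)$ put
$$Q(X,Y)=\iint_\Omega\sin\omega\,(DX\,DY+\partial_\tau X\,\partial_\tau Y)+\cos\omega\,(\partial_\tau X\,DY-DX\,\partial_\tau Y),$$
$$\|X\|_E^2=\iint_\Omega(DX)^2+(\partial_\tau X)^2=\iint_\Omega|\nabla X|^2+\gamma^2X^2.$$
Then $Q(X,X)=\sin\omega\,\|X\|_E^2$ and $|Q(X,Y)|\le\|X\|_E\|Y\|_E$.

For a real scalar sequence $x\in\ell^2_\gamma$, let $V(x)$ be the set of all $X\in H^1(\Omega)$ whose trace satisfies
$$X(t,0)=e^{\gamma t}x^k\quad\text{for a.e. }t\in[k,k+\tfrac12]\text{ and all }k\in\mathbb Z.$$
Nothing is prescribed on the rest of the boundary. Fix a smooth function $\chi$ on $\overline\Omega$ that equals $1$ on $[0,\frac12]\times\{0\}$ and is supported in $]-\frac14,\frac34[\,\times[0,1[$. The function $\sum_k\chi(t-k,\tau)e^{\gamma t}x^k$ lies in $V(x)$ and has $H^1$-norm at most $C\|x\|_\gamma$.

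By the Lax–Milgram theorem, there is a unique $X^x\in V(x)$ such that $Q(X^x,\cdot)$ vanishes on $V(0)$. Consequently $Q(X^x,Y)$ has the same value for all $Y\in V(f)$. This value is a bounded bilinear form in $(x,f)$. It is invariant under a simultaneous shift of the sequences $(e^{\gamma k}x^k)_k$ and $(e^{\gamma k}f^k)_k$. Hence there is $\psi\in L^\infty$ such that
$$Q(X^x,Y)=\int\psi\,\hat x\,\overline{\hat f},\qquad\forall\, Y\in V(f).\tag{3.4}$$

*Step 2: proof of (3.3).* We may assume that $F$ is smooth. Otherwise mollify it, subtract the value at $0$, and pass to the limit by dominated convergence.

Apply Step 1 to each coordinate of $x$ to obtain $X:\Omega\to\mathbb R^n$, and let $Y=e^{\gamma t}F(e^{-\gamma t}X)$. If $B$ denotes the Jacobian of $F$ at $e^{-\gamma t}X$, the chain rule gives
$$DY=B\,DX,\qquad\partial_\tau Y=B\,\partial_\tau X.$$
Moreover $\|Y\|\le\operatorname{Lip}(F)\|X\|$, and $Y(t,0)=e^{\gamma t}f^k$ on $[k,k+\frac12]$. Thus (3.4) applies to each coordinate. After summing over the coordinates, the integrand of $Q$ is nonnegative by (2.1) with $v=DX$ and $v'=\partial_\tau X$. This proves (3.3).

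*Step 3: proof of (3.2).* We return to real scalar sequences $x,f$. Put
$$|x|_1^2=\int|s|^2|\hat x|^2,\qquad\|X\|_*=\|X\|_E+\|X(\cdot,0)\|_{L^2(\mathbb R)}.$$
Define $\kappa(\xi)>0$ by $\kappa\sin\omega=\gamma\cos\omega+\sqrt{\gamma^2+\xi^2\sin^2\omega}$. A direct computation gives
$$\kappa\sin\omega+s\cos\omega=\psi_0,\qquad|s|^2\sin\omega-\kappa\bar s\cos\omega=\kappa\psi_0.$$
Let $X_0(t,\tau)=\int\hat x\,e^{i\xi t-\kappa\tau}$, a real function in $H^1(\Omega)$. Take any $Y\in H^1(\Omega)$, with Fourier transform $\tilde Y$ in $t$. By Plancherel's theorem and the two identities above, the integrand of $Q(X_0,Y)$ becomes $-\partial_\tau\big(\psi_0\hat xe^{-\kappa\tau}\overline{\tilde Y}\big)$. Therefore
$$Q(X_0,Y)=\int\psi_0\,\hat x\,\overline{\tilde Y(\xi,0)},\qquad|Q(X_0,Y)|\le|x|_1\|Y\|_*.\tag{3.5}$$

The transpose of $Q$ is obtained by changing the sign of $\cos\omega$, and the corresponding $\kappa$ is still positive. The same construction thus gives $Y_0\in H^1(\Omega)$ with $Y_0(t,0)=\int\hat fe^{i\xi t}$ and
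$$|Q(X,Y_0)|\le|f|_1\|X\|_*,\qquad\forall\, X\in H^1(\Omega).\tag{3.6}$$

Next we correct the boundary values. The trace $\varphi=X_0(\cdot,0)$ satisfies $\varphi(k)=e^{\gamma k}x^k$ and $\|D\varphi\|_{L^2}=|x|_1$. Since
$$e^{\gamma t}x^k-\varphi(t)=-\int_k^te^{\gamma(t-t')}D\varphi(t')\,dt',$$
the function $X_1=\sum_k\chi(t-k,\tau)\big(e^{\gamma t}x^k-\varphi(t)\big)$ satisfies $\|X_1\|_*\le C|x|_1$, and $X_0+X_1\in V(x)$. In the same way we find $Y_1$ with $\|Y_1\|_*\le C|f|_1$ and $Y_0+Y_1\in V(f)$.

The function $Z=X^x-X_0-X_1$ lies in $V(0)$. Its trace vanishes on half of the lower side of each square $[k,k+1]\times[0,1]$. The Poincaré and trace inequalities on these squares give $\|Z\|_*\le C\|Z\|_E$, with $C$ independent of $\gamma$. By (3.5),
$$\sin\omega\,\|Z\|_E^2=-Q(X_0,Z)-Q(X_1,Z)\le C|x|_1\|Z\|_E.$$
Hence $W=X^x-X_0=Z+X_1$ satisfies $\|W\|_*\le C|x|_1$. Now (3.4)–(3.6) yield
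$$\Big|\int(\psi-\psi_0)\hat x\overline{\hat f}\Big|=\big|Q(X_0,Y_1)+Q(W,Y_0)+Q(W,Y_1)\big|\le C|x|_1|f|_1.$$
So the real convolution operator with symbol $(\psi-\psi_0)/|s|^2$ has norm at most $C$. This gives (3.2), after changing $\psi$ on a null set. □

### 3.2 Convergence analysis

Let $\theta=e^{-b\gamma}$, where $b\ge2$ and $b\gamma\le1$. On the half-strip $\Sigma=\{s\in\mathbb C:\operatorname{Re}s\ge-\gamma,\ |\operatorname{Im}s|\le\pi\}$ define
$$p(s)=\frac{e^s-1}{\rho H(e^{-s})}=\frac{(e^s-1)\,\eta^\beta}{\rho\,(1+\eta^\beta)},\qquad\eta=1-e^{-s-b\gamma}.$$
On its left edge $s=i\xi-\gamma$ define also
$$\Psi=\psi+\gamma+|e^s-1|^2,\qquad\Xi=\operatorname{Re}(\Psi\bar p)+\gamma\mu+|e^s-1|^2|p|^2.$$

**Proposition 3.2.** *Let $\omega\in\,]0,\pi/2[$. There are constants $b\ge2$, $\rho\in\,]0,1]$, $c\in\,]0,1/b]$ and $c'>0$, depending only on $\omega$, such that for every $\mu\in\,]0,1]$ and $\gamma=c\mu^{1/\alpha}$:*

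*(a) $\Xi\ge c'\gamma|s|^\alpha$ on the left edge of $\Sigma$;*

*(b) $p(s)\ne-\mu$ on $\Sigma$.*

*Proof.* On $\Sigma$ we have $\operatorname{Re}\eta>0$, $1\le|1+\eta^\beta|\le3$ and $|s+b\gamma|\ge|s|$. Hence, for an absolute constant $c_0>0$,
$$|e^s-1|\ge c_0\min\{|s|,1\},\qquad\rho|p(s)|\ge c_0\min\{|s|,1\}^\alpha.\tag{3.7}$$
We treat three ranges of $|s|$. We choose first $b$ and a threshold $\delta\in\,]0,1[$, then $\rho$, and finally $c$.

*The range $b\gamma\le|s|\le\delta$.* Put $\epsilon=\gamma/|s|+|s|$, so that $\epsilon\le1/b+\delta$. The constants below do not depend on $b$ or $\delta$ once $1/b+\delta$ is small. We have
$$\arg(e^s-1)=\arg s+O(|s|),\qquad\arg\eta=\arg(s+b\gamma)+O(|s|).$$
Since $|\arg s|\le\pi/2+O(\epsilon)$ and $|\arg H|\le\beta\pi/2=\pi/2-\omega$, it follows that $|\arg p|\le\pi-\omega+O(\epsilon)$. This gives (b) in this range when $1/b+\delta$ is small.

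Now let $s=i\xi-\gamma$ with $\xi>0$, the case $\xi<0$ being symmetric. Then $\arg s=\pi/2+O(\epsilon)$. Also $(b-1)\gamma\le\xi$, so
$$\frac\pi4\le\arg(s+b\gamma)=\frac\pi2-\arctan\frac{(b-1)\gamma}{\xi}\le\frac\pi2-\frac{(b-1)\gamma}{2|s|}.$$
In particular $\arg\eta\ge\pi/8$ for small $\delta$. Hence, for some $c_1=c_1(\omega)>0$,
$$c_1|s|^\beta\le\frac{\operatorname{Im}\eta^\beta}{|1+\eta^\beta|}\le\arg(1+\eta^\beta)\le\beta\arg\eta.$$
Since $\sin\omega+i\cos\omega=e^{i\beta\pi/2}$, estimate (3.2) gives $\Psi=|s|e^{i\beta\pi/2}(1+O(\epsilon))$. Therefore $\phi=\arg p-\arg\Psi$ satisfies, for some $C_1=C_1(\omega)$,
$$\omega-C_1\epsilon\le\phi\le\frac\pi2-\frac{\beta(b-1)\gamma}{2|s|}-c_1|s|^\beta+C_1\epsilon.$$

Fix $b$ large and $\delta$ small so that, in addition to the smallness conditions above,
$$\beta(b-1)/2\ge C_1+1,\qquad c_1\delta^{\beta-1}\ge C_1,\qquad C_1(1/b+\delta)\le\omega,\qquad|\Psi|\ge|s|/2.$$
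This is possible because $0<\beta<1$. Then $0\le\phi\le\pi/2-\gamma/|s|$, and
$$\Xi\ge|\Psi||p|\sin(\gamma/|s|)\ge\gamma|p|/4.$$
By (3.7), this gives (a) in this range for any $\rho\le1$.

*The range $|s|\ge\delta$.* The function $\Psi$ is bounded by a constant depending only on $\omega$. By (3.7) we can fix $\rho$ so small that $|p|>1$ in this range, and $|e^s-1|^2|p|\ge|\Psi|+1$ on its part of the left edge. Then (b) holds, and $\Xi\ge|p|>1$ gives (a).

*The range $|s|\le b\gamma$.* Here $|p|\le C_2\gamma^\alpha$ and, on the left edge, $|\Psi||p|\le C_2\gamma^{1+\alpha}$, where $C_2$ depends only on $\omega$, $b$ and $\rho$. Fix $c\le\delta/b$ with $c^{-\alpha}\ge C_2+1$. Then $\mu\ge(C_2+1)\gamma^\alpha$. Hence $|p|<\mu$ and $\Xi\ge\gamma^{1+\alpha}\ge b^{-\alpha}\gamma|s|^\alpha$. □

We can now prove that Algorithm 1 converges globally at an accelerated linear rate.

**Theorem 3.1.** *Let $\omega\in\,]0,\pi/2[$, $\mu\in\,]0,1]$ and $G\in\mathcal G_{\omega,\mu}$, with zero $\bar x$. Take $b,\rho,c$ from Proposition 3.2, and set $\gamma=c\mu^{1/\alpha}$ and $\theta=e^{-b\gamma}$. Then Algorithm 1 satisfies, for every $x^0\in\mathbb R^n$,*
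$$\|x^k-\bar x\|\le\frac C\mu\exp\big(-c\mu^{1/\alpha}k\big)\,\|G(x^0)\|,\qquad\forall\, k\ge0.$$

*Proof.* Translate so that $\bar x=0$. For $\sigma\in[0,1]$ let $F_\sigma=\sigma G+(1-\sigma)\mu I\in\mathcal G_{\omega,\mu}$. For an input $d\in\ell^2_\gamma$ supported on $k\ge0$, consider
$$x^{k+1}=x^k-\rho\sum_{j=0}^ka_j\big(F_\sigma(x^{k-j})-d^{k-j}\big),\qquad k\ge0,\tag{3.8}$$
and set $x^k=x^0$ for $k<0$. Algorithm 1 is the case $\sigma=1$, $d=0$.

*Step 1: an a priori estimate.* Suppose that $x\in\ell^2_\gamma$. Put $f^k=F_\sigma(x^k)$. Let $g^k=F_\sigma(x^0)$ for $k<0$ and $g^k=d^k$ for $k\ge0$. Then
$$x^{k+1}-x^k=-\rho\sum_{j\ge0}a_j(f^{k-j}-g^{k-j}),\qquad\forall\, k\in\mathbb Z.$$
Since $\theta e^\gamma<1$, we may take transforms and obtain $\hat f=\hat g-p\hat x$.

Strong monotonicity between $x^k$ and $0$, and firm nonexpansiveness between $x^{k+1}$ and $x^k$, give
$$\int\big(\operatorname{Re}\langle\hat x,\hat f\rangle-\mu\|\hat x\|^2\big)\ge0,\qquad\int|e^s-1|^2\big(\operatorname{Re}\langle\hat x,\hat f\rangle-\|\hat f\|^2\big)\ge0.$$
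Multiply the first inequality by $\gamma$, add the second one and (3.3), and substitute for $\hat f$. This yields
$$\int\Xi\,\|\hat x\|^2\le\int\big(|\Psi|+2|e^s-1|^2|p|\big)\|\hat x\|\|\hat g\|.$$
The factor in parentheses is at most $C|s|$. By Proposition 3.2(a),
$$\gamma\int|s|^\alpha\|\hat x\|^2\le C\int|s|\,\|\hat x\|\|\hat g\|.\tag{3.9}$$
As $\gamma\le|s|\le4$, it follows that
$$\|x\|_\gamma\le\Gamma\big(\|x^0\|+\|d\|_\gamma\big),\tag{3.10}$$
where $\Gamma$ depends only on $\omega$ and $\mu$.

*Step 2: the solution belongs to $\ell^2_\gamma$.* We use the homotopy argument of [25]. Call $\sigma$ *stable* if the solution of (3.8) lies in $\ell^2_\gamma$ for every input $d$. For $\sigma=0$,
$$\big(1-\zeta+\rho\mu\zeta H(\zeta)\big)\sum_{k\ge0}x^k\zeta^k=x^0+\rho\zeta H(\zeta)\sum_{k\ge0}d^k\zeta^k.$$
The first factor is holomorphic for $|\zeta|<1/\theta$. It equals $1$ at $\zeta=0$ and $\rho\zeta H(\zeta)(p(s)+\mu)$ at $\zeta=e^{-s}$. By Proposition 3.2(b), it has no zero in the disc $|\zeta|\le e^\gamma$. The Taylor coefficients of its reciprocal are therefore absolutely summable against $e^{\gamma k}$, so $0$ is stable.

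Let $\sigma$ be stable, let $|\sigma'-\sigma|\le1/(4\Gamma)$, and let $x$ solve (3.8) for $\sigma'$ and $d$. Fix $K\ge0$. Up to index $K$, the sequence $x$ agrees with the solution for $\sigma$ with input
$$d^k+\mathbf 1_{\{0\le k\le K\}}(F_\sigma-F_{\sigma'})(x^k).$$
Since $\|(F_\sigma-F_{\sigma'})(x^k)\|\le2|\sigma-\sigma'|\|x^k\|$, estimate (3.10) gives
$$\|x\mathbf 1_{\{k\le K\}}\|_\gamma\le\Gamma\big(\|x^0\|+\|d\|_\gamma\big)+\tfrac12\|x\mathbf 1_{\{k\le K\}}\|_\gamma.$$
The truncated norms are finite, hence bounded uniformly in $K$. Thus $\sigma'$ is stable. After finitely many such steps we find that $1$ is stable.

*Step 3: the rate.* For $\sigma=1$ and $d=0$ we have $\hat g=G(x^0)e^s/(1-e^s)$, so $|s|\|\hat g\|\le C\|G(x^0)\|$. Since $\alpha>1$, we also have $\int|s|^{-\alpha}\le C\gamma^{1-\alpha}$. The Cauchy–Schwarz inequality and (3.9) give
$$\Big(\int\|\hat x\|\Big)^2\le C\gamma^{1-\alpha}\int|s|^\alpha\|\hat x\|^2\le C\gamma^{-\alpha}\|G(x^0)\|\int\|\hat x\|.$$
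The conclusion follows from $e^{\gamma k}\|x^k\|\le\int\|\hat x\|$ and $\gamma^\alpha=c^\alpha\mu$. □

### 3.3 Problems without strong monotonicity

We apply Theorem 3.1 to regularized problems on several scales. The idea of removing logarithmic factors by a cascade of regularizations comes from convex minimization [1, 21].

**Theorem 3.2.** *Let $\omega\in\,]0,\pi/2[$ and $N\ge1$. There is a method with $N$ calls, depending only on $\omega$ and $N$, whose output $y$ satisfies, for all $G\in\mathcal G_\omega$ and $x^0\in\mathbb R^n$,*
$$\|G(y)\|\le2\|G(u)\|+\frac{C\|x^0-u\|}{N^\alpha},\qquad\forall\, u\in\mathbb R^n.\tag{3.11}$$
*In particular, $\|G(y)\|\le C\|x^0-\bar x\|N^{-\alpha}$ for every zero $\bar x$ of $A$.*

*Proof.* Fix an integer $L\ge0$. For $0\le j\le L$ put $\lambda_j=16^{L-j}$ and $K_j=\prod_{i=j}^{L-1}(1+2^{-i-2})<2$. By downward induction we construct procedures $\mathcal R_j$ such that, for every $x$, the point $y=\mathcal R_j(x)$ satisfies
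$$\|G(y)\|\le K_j\|A_{\lambda_j}x\|,\qquad\|y-x\|\le3\lambda_j\|A_{\lambda_j}x\|.\tag{3.12}$$
Take $\mathcal R_L(x)=x$. For $j<L$, write $\lambda=\lambda_j$ and $a=\|A_\lambda x\|$, and proceed as follows.

1. Compute $z=\mathcal R_{j+1}(x)$. By Lemma 2.1(a), $\|A_{\lambda/16}x\|\le16a$. Hence $\|G(z)\|\le32a$ and $\|z-x\|\le3\lambda a$, so $\|F_{\lambda,x}(z)\|\le35a$.

2. Run Algorithm 1 from $z$, with $F_{\lambda,x}$ in place of $G$. By Theorem 3.1, $C(j+1)\lambda^{1/\alpha}$ calls give a point $x'$ with $\|x'-y_\lambda(x)\|\le2^{-j-6}\lambda a$.

3. Return $y=\mathcal R_{j+1}(x')$.

Lemma 2.1 with $u=y_\lambda(x)$ gives $\|A_{\lambda/16}x'\|\le(1+2^{-j-2})a$. This proves the first inequality in (3.12). For the second,
$$\|y-x\|\le\|y-x'\|+\|x'-y_\lambda(x)\|+\|y_\lambda(x)-x\|\le\big(\tfrac{15}{64}+\tfrac1{64}+1\big)\lambda a.$$

Since $16^{1/\alpha}\ge4$, the number of calls made by $\mathcal R_0$ is at most
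$$C\sum_{j<L}2^j(j+1)\lambda_j^{1/\alpha}\le C\lambda_0^{1/\alpha}\sum_{j\ge0}(j+1)2^{-j}=:C'\lambda_0^{1/\alpha}.$$
Choose the largest $L$ with $C'\lambda_0^{1/\alpha}\le N$, or $L=0$ if there is none. Then $\lambda_0\ge N^\alpha/C$, and (3.11) follows from (3.12) and Lemma 2.1(a). □

**Corollary 3.1.** *Let $\omega\in\,]0,\pi/2[$ and $\varepsilon\in\,]0,1[$.*

*(a) If $G\in\mathcal G_{\omega,\mu}$ has the zero $\bar x$, then $C\mu^{-1/\alpha}\log(2/\varepsilon)$ calls suffice to find $y$ with $\|y-\bar x\|\le\varepsilon\|x^0-\bar x\|$.*

*(b) If $G\in\mathcal G_\omega$, $x\in\mathbb R^n$ and $\lambda\ge1$, then $C\lambda^{1/\alpha}\log(2/\varepsilon)$ calls suffice to find $z$ with $\|z-J_\lambda x\|\le\varepsilon\|x-J_\lambda x\|$.*

*Proof.* (a): Since $\mu\|y-\bar x\|\le\|G(y)\|$, Theorem 3.2 halves the distance to $\bar x$ with $C\mu^{-1/\alpha}$ calls. Repeat this $\lceil\log_2(1/\varepsilon)\rceil$ times.

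(b): Apply (a) to $F_{\lambda,x}$ from the point $x$, put $z=T(y)$, and use Lemma 2.1(b). □

## 4 Lower Bounds and Comparison with the Standard Algorithm

The lower bounds use classical tools. The first is the resisting oracle argument of [26], see also [29].

**Lemma 4.1.** *Let $G_0(x)=Bx+g$ on $\mathbb R^d$ and $n\ge d+N+1$. For every method with $N$ calls started at $x^0=0\in\mathbb R^n$, there are a linear isometry $U:\mathbb R^d\to\mathbb R^n$ and a real polynomial $P$ of degree at most $N$ with $P(0)=1$ such that, on*
$$G(x)=UG_0(U^\top x)+(I-UU^\top)x,$$
*the output $y$ satisfies $\|G(y)\|\ge\|P(B)g\|$. If $g=-Bv$, then also $\|y-Uv\|\ge\|P(B)v\|$.*

*Proof.* Let $\mathcal K_k=\operatorname{span}\{g,\dots,B^{k-1}g\}$ and $\mathcal K_0=\{0\}$. After the $k$-th query $y^k$, extend $U$ isometrically from $\mathcal K_{k-1}$ to $\mathcal K_k$, using only directions orthogonal to $y^1,\dots,y^k$. After the output, extend it to $\mathbb R^d$ using directions orthogonal to all queries and to $y$.

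Then $U^\top y^k\in\mathcal K_{k-1}$, so the $k$-th answer depends only on the restriction of $U$ to $\mathcal K_k$. The construction is therefore consistent. Moreover $U^\top y=\Pi(B)g$ for a polynomial $\Pi$ of degree less than $N$. Take $P(z)=1+z\Pi(z)$. □

The mapping $G$ inherits membership in $\mathcal G_\omega$ or $\mathcal G_{\omega,\mu}$ from $G_0$, and it has the same residuals $r_k$.

**Theorem 4.1.** *Let $\omega\in\,]0,\pi/2]$, $\mu\in\,]0,1[$ and $N\ge1$. For all sufficiently large $n$ and every method with $N$ calls, started at $x^0=0$ and with output $y$, the following hold.*

*(a) There is an affine $G\in\mathcal G_{\omega,\mu}$ whose zero $\bar x$ satisfies $\|\bar x\|=1$ and*
$$\|y-\bar x\|\ge\Big(\frac{1-\mu^{1/\alpha}}{1+\mu^{1/\alpha}}\Big)^N.$$

*(b) There is an affine $G\in\mathcal G_\omega$ with a zero of norm $1$ such that $\|G(y)\|\ge\frac16(2N+2)^{-\alpha}$.*

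*If $\omega=\pi/m$, the corresponding operators $A$ are $m$-cyclically monotone.*

*Proof.* Consider the convex lens
$$\Lambda=\{z\in\mathbb C:|\arg(z/(1-z))|\le\omega\}\cup\{0,1\},$$
and let $\Lambda_\mu=\mu+(1-\mu)\Lambda\subseteq\Lambda$. Multiplication by $z$ on $\mathbb C=\mathbb R^2$ belongs to $\mathcal G_\omega$ if $z\in\Lambda$, and to $\mathcal G_{\omega,\mu}$ if $z\in\Lambda_\mu$. The function
$$\Phi(z)=\frac{1+w}{1-w},\qquad w=\Big(\frac z{z-1}\Big)^{1/\alpha},$$
maps the exterior of $\Lambda$ conformally onto the exterior of the unit disc, and it fixes $\infty$. By the maximum principle, every polynomial $\Pi$ of degree at most $l$ satisfies
$$|\Pi(z)|\le|\Phi(z)|^l\max_\Lambda|\Pi|,\qquad z\notin\Lambda.\tag{4.1}$$

Let $P$ be as in Lemma 4.1. Apply (4.1) to $\Pi(z)=P(\mu+(1-\mu)z)$ at $z=-\mu/(1-\mu)$, where $w=\mu^{1/\alpha}$. This gives
$$\max_{\Lambda_\mu}|P|\ge\Big(\frac{1-\mu^{1/\alpha}}{1+\mu^{1/\alpha}}\Big)^N.\tag{4.2}$$
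Next, as in Szegő's version of Markov's inequality [30], apply (4.1) to $\Pi(z)=zP(z)$ on the circle $|z|=\frac12(2N+2)^{-\alpha}$. At its points outside $\Lambda$ we have $|w|\le1/(2N+2)$, so $|\Phi|^{N+1}\le3$. Cauchy's estimate for $\Pi'(0)=1$ gives
$$\max_{z\in\Lambda}|zP(z)|\ge\tfrac16(2N+2)^{-\alpha}.\tag{4.3}$$

The squared moduli are convex in $P$. By the minimax theorem, each maximum in (4.2) and (4.3) can be replaced by an $L^2(\nu)$-norm, for a probability measure $\nu$ independent of $P$. Only finitely many moments of $\nu$ matter, so by Carathéodory's theorem we may take $\nu$ with finitely many atoms $z_i$ of masses $\nu_i$.

Let $B$ be the direct sum of the multiplications by $z_i$, and let $v=(\sqrt{\nu_i})_i$. Then $\|v\|=1$ and $\|\Pi(B)v\|=\|\Pi\|_{L^2(\nu)}$ for real polynomials $\Pi$. Lemma 4.1 with $g=-Bv$ proves (a) and (b).

Up to a translation, $A$ is a direct sum of multiplications by the numbers $z_i/(1-z_i)$ and of normal cone operators of the origin. For $\omega=\pi/m$ it is $m$-cyclically monotone, because planar rotations by at most $\pi/m$ are so [3]. □

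We now take the performance of the standard algorithm as the only information about the problem, apart from its angle. For $q>0$ define
$$\mathcal E_{\omega,q}(N)=\inf\ \sup\big\{\|G(y)\|:\ n\ge1,\ G\in\mathcal G_\omega,\ x^0\in\mathbb R^n,\ r_k\le(k+1)^{-q}\ \ \forall\, k\ge0\big\},$$
where the infimum runs over all methods with $N$ calls and $y$ is the output. In the next theorem and its proof, constants may also depend on $q$.

**Theorem 4.2.**

*(a) If $\omega\in\,]0,\pi/2[$ and $0<q<1+1/(2\beta)$, then*
$$C^{-1}N^{-\alpha q}\le\mathcal E_{\omega,q}(N)\le CN^{-\alpha q},\qquad\forall\, N\ge1.$$
*The lower bound holds for every $q>0$.*

*(b) For every $q>0$, one has $\mathcal E_{\pi/2,q}(N)=(1+o(1))(2N)^{-q}$ as $N\to\infty$.*

*Proof.* (a), *lower bound.* Let $\mu=(2N)^{-\alpha}$. Take $B$ and $v$ from the proof of Theorem 4.1(a), and put $g=av$ with $a>0$. Then $r_k\le a(1-\mu)^k$, which is at most $(k+1)^{-q}$ for $a=\mu^q/C$. By Lemma 4.1 and the $L^2(\nu)$ form of (4.2), the output has residual at least $a/3$.

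(a), *upper bound.* Let $M=2^L$. We compute, with $CM^{1/\alpha}$ calls, a point within $CM^{1-q}$ of $u^M$. From there, Theorem 3.2 with $u=u^M$ and $\lceil M^{1/\alpha}\rceil$ further calls gives a residual at most $CM^{-q}$. Taking $M$ of order $N^\alpha$ then proves the claim.

Fix $\vartheta>0$ with $2(q-1)<\vartheta<1/\beta$. For $0\le j\le L$ put
$$t_j=2^{-j}M,\qquad l_j=\min\{t_j,\lceil2^{\vartheta j}\rceil\},\qquad\lambda_j=t_j/l_j.$$
Start at $u^1$. For $j=L,\dots,1$, apply $J_{\lambda_j}$ a total of $l_j$ times. Do this exactly if $\lambda_j=1$, and otherwise by Corollary 3.1(b) with $\varepsilon_j=2^{-j}/l_j$. The number of calls in stage $j$ is at most
$$Cj\,l_j\lambda_j^{1/\alpha}=Cj\,t_j^{1/\alpha}l_j^{\beta/\alpha}\le CjM^{1/\alpha}2^{-j(1-\vartheta\beta)/\alpha},$$
and these numbers sum to at most $CM^{1/\alpha}$.

Let $E_j$ be the distance to $u^{t_j}$ before stage $j$, so that $E_L=0$ and $E_0$ is the final error. If $\lambda_j=1$, then $E_{j-1}\le E_j$. Otherwise, drop the index $j$ and let $e_i$ be the distance from the $i$-th computed point to $J_\lambda^iu^t$. Consecutive points of the latter sequence are at most $\lambda\|A_\lambda u^t\|\le\lambda t^{-q}$ apart. Since $J_\lambda$ and $I-J_\lambda$ are nonexpansive,
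$$e_{i+1}\le e_i+\varepsilon\,(e_i+\lambda t^{-q}).$$
Hence $e_l\le\exp(2^{-j})E_j+\lambda t^{-q}$. As $G(u^{t-1})\in A(u^t)$, Lemma 2.2 gives $\|J_\lambda^lu^t-u^{2t}\|\le\sqrt2\,t^{1-q}l^{-1/2}$. In both cases, therefore,
$$E_{j-1}\le\exp(2^{-j})E_j+3M^{1-q}2^{j(q-1-\vartheta/2)}.$$
It follows that $E_0\le CM^{1-q}$.

(b), *lower bound.* Let $M=\lfloor N+N/(2q)\rfloor$ and let $S$ be the nilpotent forward shift on $\mathbb R^M$. The mapping $G_0(x)=\frac12(I-S)x+a\mathbf 1$ is firmly nonexpansive. For $P$ as in Lemma 4.1, the last $M-N$ entries of $P(\frac12(I-S))\mathbf 1$ equal $1$. The output therefore satisfies $\|G(y)\|^2\ge a^2(M-N)$.

Let $Z_k$ be a binomial random variable with parameters $k$ and $1/2$. The $j$-th entry of $G_0(u^k)=a(\frac12(I+S))^k\mathbf 1$ is $a\,\mathbb P(Z_k<j)$. Hence $r_k^2\le a^2\,\mathbb E(M-Z_k)_+$.

This expectation is at most $(M-k/2)_++\sqrt k$. For $k>8M$ it is also at most $Me^{-k/4}$, by Hoeffding's inequality. The function $t^{2q}(N+N/(2q)-t/2)$ is maximal at $t=2N$. Thus
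$$\sup_k\,(k+1)^{2q}\,\mathbb E(M-Z_k)_+\le(2N)^{2q}\frac N{2q}+O(N^{2q+1/2}).$$
Take $a^{-2}$ equal to this supremum. The instance is then admissible, and $\|G(y)\|^2\ge(1-o(1))(2N)^{-2q}$.

(b), *upper bound.* The argument is in the spirit of Chernoff's $\sqrt n$ lemma [10]. Fix $\delta\in\,]0,1/4[$ and let $k_0=\lceil\delta N\rceil$, $l=N-2k_0$ and $K=k_0+2l$. Compute $u^{k_0}$ and then $x=R^lu^{k_0}$, where $R=2T-I$ is the step with relaxation parameter two. We have
$$u^{k+2}-R(u^k)=G(u^k)-G(u^{k+1}),\qquad\|G(u^k)-G(u^{k+1})\|^2\le r_k^2-r_{k+1}^2.$$
Since $R$ is nonexpansive, the Cauchy–Schwarz inequality gives $\|x-u^K\|\le\sqrt N\,r_{k_0}$. For $\lambda=N^{3/4}$, Lemma 2.1(a) yields $\|A_\lambda x\|\le r_K+N^{-1/4}r_{k_0}$.

Spend the last $k_0$ calls iterating the $(1-1/\lambda)$-contraction $y\mapsto(1-1/\lambda)T(y)+x/\lambda$ from $x$. Its fixed point is $y_\lambda(x)$, so the output satisfies
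$$\|G(y)\|\le\big(1+\lambda e^{-k_0/\lambda}\big)\|A_\lambda x\|\le(1+o(1))\big((2-3\delta)N\big)^{-q}.$$
Since $\delta$ is arbitrary, the proof is complete. □

**Remark 4.1.** For $\omega\in\,]0,\pi/2[$, the exponent $q$ can also be improved outside the range of Theorem 4.2(a). If $q>1$, the sequence $\{u^k\}_k$ converges to a zero $\bar x$, with $\|u^k-\bar x\|\le Ck^{1-q}$. Applying Theorem 3.2 from $u^{\lfloor N/2\rfloor}$ gives $\mathcal E_{\omega,q}(N)\le CN^{-q-\beta}$. For convex quadratics, the doubling of the exponent is classical, see [31].

Finally, the method of [4, 15] with constant parameters does not attain the rate of Theorem 3.1 at any positive angle.

**Proposition 4.1.** *Let $\omega\in\,]0,\pi/2[$. There are $C,\mu_0>0$ such that, for all $\mu\in\,]0,\mu_0]$, $\theta\in[0,1[$ and $\rho\in\,]0,2]$, the iteration*
$$y^k=x^k+\theta(x^k-x^{k-1}),\qquad x^{k+1}=(1-\rho)y^k+\rho T(y^k),\qquad x^{-1}=x^0\ne0,$$
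*satisfies $\limsup_k\|x^k\|^{1/k}\ge1-C\mu$ for some linear $G\in\mathcal G_{\omega,\mu}$ on $\mathbb R^2$.*

*Proof.* Let $G$ be multiplication by $z\ne0$, and write the characteristic roots of the recursion as $1-s_1$ and $1-s_2$. Then
$$s_1s_2=\rho z,\qquad s_1+s_2=1-\theta+(1+\theta)\rho z.$$
Since $x^{k+1}-(1-s_2)x^k=(1-s_1)^{k+1}s_2x^0$, and symmetrically in $s_1,s_2$, the upper limit is at least $\max_i|1-s_i|$.

Take $z_0$ with $\arg z_0=\omega$ and $|z_0|=\min\{\cos\omega,\frac18\sin^2(\omega/2)\}$, and let $\mu_0=\operatorname{Re}z_0$. If a root for $z_0$ has modulus greater than $1$, we are done. Otherwise $\operatorname{Re}s_i\ge0$ and $\arg s_1+\arg s_2=\omega$, so the angle between $s_1$ and $s_2$ is at most $\pi-\omega$. Hence
$$2\sqrt{\rho|z_0|}\,\sin(\omega/2)\le|s_1+s_2|\le1-\theta+2\rho|z_0|.$$
By the choice of $|z_0|$, this gives $1-\theta\ge\sqrt{\rho|z_0|}\sin(\omega/2)$, and thus $\rho\le C(1-\theta)$. For $z=\mu$ we then have $\min_i|s_i|\le2\rho\mu/(1-\theta)\le2C\mu$. □

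## 5 Conclusions

Polynomial acceleration of the proximal point algorithm does not require an objective function. For each angle $\omega\in\,]0,\pi/2[$, nonlinear monotone inclusions have the same dimension-free deterministic worst-case orders as affine ones, with exponent $2-2\omega/\pi$. Without a bound on the angle, a power-law bound on the standard residuals guarantees a saving of a factor two and no more.

Several questions remain open. We have not determined the order of $\mathcal E_{\omega,q}(N)$ for $0<\omega<\pi/2$ and $q\ge1+1/(2\beta)$, and our lower bounds do not cover randomized methods. The constants of Proposition 3.2 are not optimized, and we do not control them as $\omega$ tends to $0$ or $\pi/2$. Finally, we count only resolvent evaluations, while Algorithm 1 stores all past residual vectors. It would be useful to know how much of this memory is necessary.

## References

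[1] Z. Allen-Zhu, How to make the gradients small stochastically: even faster convex and nonconvex SGD, *Adv. Neural Inf. Process. Syst.*, **31**, (2018).

[2] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, *Set-Valued Anal.*, **9**, 3–11, (2001).

[3] E. Asplund, A monotone convergence theorem for sequences of nonlinear mappings, *Proc. Sympos. Pure Math.*, **18**, Part 1, 1–9, (1970).

[4] H. Attouch, A. Cabot, Convergence rate of a relaxed inertial proximal algorithm for convex minimization, *Optimization*, **69**, 1281–1312, (2020).

[5] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel, Accelerating smooth games by manipulating spectral shapes, *Proc. AISTATS*, (2020).

[6] J.-B. Baillon, G. Haddad, Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones, *Israel J. Math.*, **26**, 137–150, (1977).

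[7] H. Brézis, "Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert". North-Holland, (1973).

[8] L. Caffarelli, L. Silvestre, An extension problem related to the fractional Laplacian, *Comm. Partial Differential Equations*, **32**, 1245–1260, (2007).

[9] Y. Chen, G. Lan, Y. Ouyang, Accelerated schemes for a class of variational inequalities, *Math. Program.*, **165**, 113–149, (2017).

[10] P.R. Chernoff, Note on product formulas for operator semigroups, *J. Funct. Anal.*, **2**, 238–242, (1968).

[11] Y.-S. Cho, K.S. Narendra, An off-axis circle criterion for the stability of feedback systems with a monotonic nonlinearity, *IEEE Trans. Automat. Control*, **13**, 413–416, (1968).

[12] M. Eiermann, Fields of values and iterative methods, *Linear Algebra Appl.*, **180**, 167–197, (1993).

[13] B. Goujaud, A. Taylor, A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291, (2023).

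[14] S.-M. Grad, F. Lara, An extension of the proximal point algorithm beyond convexity, *J. Global Optim.*, **82**, 313–329, (2022).

[15] S.-M. Grad, F. Lara, R.T. Marcavillaca, Proximal point type algorithms with relaxed and inertial effects beyond convexity, manuscript dated March 5, (2024).

[16] O. Güler, New proximal point algorithms for convex minimization, *SIAM J. Optim.*, **2**, 649–664, (1992).

[17] Z. Jia, Y. Shehu, Y. Yao, Anderson acceleration of the proximal point method: the exact adaptive minimax, a spectral phase transition, and optimal safeguarding, arXiv:2607.24643, (2026).

[18] D. Kim, Accelerated proximal point method for maximally monotone operators, *Math. Program.*, **190**, 57–87, (2021).

[19] D. Kim, J.A. Fessler, Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions, *J. Optim. Theory Appl.*, **188**, 192–219, (2021).

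[20] Y. Kobayashi, Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups, *J. Math. Soc. Japan*, **27**, 640–665, (1975).

[21] G. Lan, Y. Ouyang, Z. Zhang, Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization, arXiv:2310.12139, (2023).

[22] L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM J. Optim.*, **26**, 57–95, (2016).

[23] F. Lieder, On the convergence rate of the Halpern-iteration, *Optim. Lett.*, **15**, 405–418, (2021).

[24] C. Lubich, Discretized fractional calculus, *SIAM J. Math. Anal.*, **17**, 704–719, (1986).

[25] A. Megretski, A. Rantzer, System analysis via integral quadratic constraints, *IEEE Trans. Automat. Control*, **42**, 819–830, (1997).

[26] A.S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity*, **8**, 153–175, (1992).

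[27] Y. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, *Soviet Math. Dokl.*, **27**, 372–376, (1983).

[28] O. Nevanlinna, "Convergence of Iterations for Linear Equations". Birkhäuser, (1993).

[29] J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, *Proc. ICML*, (2022).

[30] G. Szegő, Über einen Satz von A. Markoff, *Math. Z.*, **23**, 45–61, (1925).

[31] M. Velikanov, D. Yarotsky, Tight convergence rate bounds for optimization under power law spectral conditions, arXiv:2202.00992, (2022).

[32] G. Zames, P.L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, *SIAM J. Control*, **6**, 89–108, (1968).
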